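# Tight Per-Key Variance Bounds for Unbiased Reservoir Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the accuracy with which a reservoir of $m$ keys can estimate, without bias, the total of a single key in a stream with repeated keys. The model is that of Priority-Based Aggregation (PBA), Adaptive Sample and Hold and Unbiased Space Saving: keys are accessed only by testing them for equality with stored keys. Consider streams of at most $n$ unit items whose second moment is at most $\Phi\ge 2n$, and put $N=n^2/(m\Phi)$. When $N$ exceeds a constant and $m\ge 64\ln(8N)$, we prove that the least worst-case per-key variance is
$$\Theta\Big(\frac{\Phi}{m}\log^2 N\Big).$$
The lower bound allows unlimited auxiliary memory, negative estimates and a small bias. The upper bound is attained by a new order sampling algorithm that draws one random variable per admission and needs an upper bound on the stream total. For $\Phi=2n$, $m\ge\sqrt n$ and large $n/m$, the three methods above have worst-case variance $\Omega((n/m)^2)$, while the optimum is $\Theta((n/m)\log^2(n/m))$.

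**Keywords:** Order Sampling; Aggregation; Unbiased Estimation; Lower Bounds

## 1 Introduction

### 1.1 Motivation

A stream presents items $(k_t,x_t)$, each with a key and a positive size. The aggregate of key $k$ is $X_k=\sum_{t:k_t=k}x_t$. When there are too many keys to count them all, a reservoir keeps $m$ of them, with estimates $\hat X_k$. Unbiased estimates are especially useful, since they can be added over subpopulations, locations and time periods without accumulating systematic error.

Duffield, Xu, Xia, Ahmed and Yu [13] introduced Priority-Based Aggregation (PBA) for this task. A stored key carries an unbiased estimate and, separately, the weight observed since its admission. The observed weight and one persistent random variable determine its priority for eviction. In their experiments PBA gave considerably smaller per-key errors than Adaptive Sample and Hold. They proved unbiasedness but gave no variance bound. We ask how far the per-key accuracy of such a reservoir can be improved.

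There are two natural benchmarks. For a stream of total size $n$, sampling in proportion to size gives variance about $X_kn/m$ to keys well below $n/m$, and this can be of order $(n/m)^2$. If the aggregates were known, we could instead draw at most $m$ keys with inclusion probabilities $\min\{1,mX_k^2/F_2\}$, where $F_2=\sum_kX_k^2$. Every inverse-probability estimate would then have variance at most $F_2/m$. In a flood of small flows, $F_2$ is of order $n$, and the second benchmark is the square root of the first.

A reservoir does not know the aggregates. It learns that a key repeats only by holding that key from one arrival to the next. We show that this costs a squared logarithm relative to the second benchmark.

### 1.2 Contribution and Summary of Results

Our results concern *reservoir schemes*, which access keys only through equality tests against at most $m$ stored keys. The stream is arbitrary but fixed in advance.

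*Estimation Accuracy.* We give an unbiased scheme, Quadratic-Clock Aggregation (QCA). On a stream of $n$ unit items, with $n$ known and $64\ln(8n/m)\le m\le n/2$, every key has variance $O((F_2/m)\log^2(n/m))$. The same estimates keep the usual $O(X(S)\,n/m)$ variance bound for a subpopulation $S$ of total size $X(S)$. Theorem 1 gives the general form, for arbitrary positive sizes.

*A Matching Lower Bound.* Suppose $\Phi\ge2n$ and $N=n^2/(m\Phi)$ exceeds a constant. Every unbiased reservoir scheme has variance $\Omega((\Phi/m)\log^2N)$ for some key of some stream with at most $n$ unit items and $F_2\le\Phi$ (Theorem 2). QCA, tuned to $\Phi$, matches this when $m\ge64\ln(8N)$ (Corollary 3). In that range, no change of weights, priorities or estimators improves its worst case by more than a constant factor.

*Computational Complexity.* QCA can be run as order sampling with deferred updates, in $O(\log m)$ amortized time per item (Theorem 4).

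Section 2 reviews related work. Section 3 describes QCA, and Section 4 states the lower bound. Section 5 gives the implementation. Section 6 compares QCA with existing schemes on an explicit stream, and Section 7 concludes. The theorems are proved in Section 8.

## 2 Related Work

For unique keys, Priority Sampling [12] minimizes the sum of the variances up to one extra sample [18], and VarOpt [9] minimizes it exactly. For repeated keys, Counting Samples [15] and Sample and Hold [14] count every arrival of a key once it has been sampled. Their adaptive forms keep a fixed number of keys; see [7]. Cohen, Duffield, Kaplan, Lund and Thorup [8] combined sampling with aggregation, and proved that exact variance optimality is impossible on unaggregated data. Ting [19] introduced Unbiased Space Saving and observed that any conditionally unbiased reduction step gives an unbiased summary. We use that principle. These methods aim at inclusion probabilities proportional to size, and Section 6 shows the effect on the largest per-key variance.

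Error bounds in terms of $F_2$ are standard for sketches. A row of CountSketch [6] with $m$ counters is unbiased with variance at most $F_2/m$. BPTree [2] finds $\ell_2$ heavy hitters in insertion-only streams. Other sketches sample keys in proportion to $X_k^2$ [1, 10, 21]. All of these hash keys into shared counters, so they lie outside the reservoir model and our lower bound does not apply to them.

The closest sampling methods are Pick-and-Drop, by Braverman and Ostrovsky [3], and the algorithm of Jayaram, Woodruff and Zhou [16]. Both judge a stored key by its count relative to its age. The latter obtains error $\varepsilon\sqrt{F_2}$ in space polynomial in $1/\varepsilon$ and logarithmic factors. Both omit arrivals that precede admission, and neither provides unbiased estimates. We know of no earlier second-moment variance bound for an unbiased reservoir over repeated keys, and no lower bound exceeding the order $F_2/m$.

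Several ingredients are borrowed. From PBA [13] we take the separation of estimate from observed weight, the persistent random variable, deferred update and the Sample and Hold front end. Priorities offset by a running clock appear in GreedyDual caching [4]. The harmonic sum that bounds our occupancy resembles the one in Lossy Counting [17]. A counter model with equality tests was studied in [11]. Our lower bound compares means on nearby inputs, in the spirit of Chapman and Robbins [5].

## 3 Quadratic-Clock Aggregation

### 3.1 Preliminaries on Reservoir Schemes

A **reservoir scheme** of capacity $m$ has $m$ slots, each empty or holding a key. When an item arrives, the scheme is told its size and which slot, if any, holds its key. We call this the **feedback**. The item is a **hit** if its key is stored and a **miss** otherwise. The scheme may then empty any slots and, after a miss, place the arriving key in an empty slot.

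The scheme has no other access to keys. It may use unlimited additional memory, computation and random coins. To answer a query for $k$, it is told which slot holds $k$, if any, and returns a real number $\hat X_k$. For fixed coins, its behavior therefore depends only on which items have equal keys and on which of these classes is queried.

The algorithms specified in [13], Adaptive Sample and Hold, and Unbiased Space Saving are all reservoir schemes. A hash table used only to locate stored keys is consistent with the model.

We write $X_{k,t}$ for the aggregate of $k$ over the first $t$ items.

### 3.2 Algorithm Description

QCA takes the capacity $m$, an upper bound $n$ on the total size, and an admission threshold $s>0$. Set
$$\tau=\frac{8n}{m},\qquad \rho=\frac{\tau}{s},\qquad L=\ln\rho,\qquad \gamma=\frac{32L}{m}.$$

It keeps a **table** of at most $m-1$ keys, one **spare slot**, and a **clock** $z$ that starts at $0$. A key in the table has an estimate $a_k$ and an observed weight $w_k$. For other keys, $a_k=w_k=0$. An arrival $(k,x)$ is processed as follows.

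**(0) Overflow.** If $k$ is not in the table and the table holds $m-1$ keys, the table is **closed** and never changes again. This item and all later ones go to the spare slot and skip steps (1) and (2). The spare slot adds $x$ to its running total $x^{\rm sp}$, and then replaces its key by $k$ with probability $x/x^{\rm sp}$.

**(1) Aggregation.** If $k$ is in the table or $x\ge s$, put $\tilde x=x$. Otherwise put $\tilde x=s$ with probability $x/s$, and $\tilde x=0$ with the remaining probability. Let
$$d=\begin{cases}\tilde x\,(a_k+w_k+\tilde x)&\text{if }a_k+\tilde x<\tau,\\ 0&\text{otherwise.}\end{cases}$$
If $\tilde x>0$, add $\tilde x$ to both $a_k$ and $w_k$, inserting $k$ if necessary.

**(2) Aging.** Advance $z$ by $\gamma d$. For each table key $l\ne k$ with $a_l<\tau$, let
$$a_l'=\min\{\tau,\ a_l+\gamma d/w_l\}.$$
Independently for each such $l$, replace $a_l$ by $a_l'$ with probability $a_l/a_l'$, and otherwise evict $l$.

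The estimate $\hat X_k$ is $a_k$, plus $x^{\rm sp}$ if the spare slot holds $k$.

Below the level $\tau$, the number $d$ is the increase in $a_kw_k$. The clock thus tracks a quadratic measure of the traffic. Each estimate is inflated at rate $1/w_l$ per unit of clock, so a key that has been seen repeatedly is resampled more gently.

### 3.3 Unbiased Estimation and Variance

Define the capped second moment
$$F^\tau=\sum_l\min\{X_l^2,\,8\tau^2\}\le F_2 .$$

**Theorem 1.** *Suppose $\rho\ge16$ and $m\ge64L$. On every stream with positive sizes and total at most $n$, QCA stores at most $m$ keys. Its estimates are nonnegative and unbiased, and estimates of distinct keys have nonpositive covariance. For every key $k$:*

(i) $\ \operatorname{Var}(\hat X_k)\le \dfrac{9n}{m}\min\{X_k,\tau\}$;

(ii) $\ \operatorname{Var}(\hat X_k)\le 48L^2\,\dfrac{F^\tau+sn}{m}$.

The theorem applies to each prefix of the stream, so estimates may be queried at any fixed time. Part (i) and the covariance property bound the variance for a subpopulation $S$ by $9X(S)n/m$. For $n$ unit items we have $F_2\ge n$. The choice $s=1$ then gives variance at most $96(F_2/m)\ln^2(8n/m)$, without knowledge of $F_2$.

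## 4 Limits on Accuracy

### 4.1 Lower Bound

Let $\mathcal S(n,\Phi)$ be the set of streams with at most $n$ items, all of size $1$, and with $F_2\le\Phi$.

**Theorem 2.** *There are absolute constants $c>0$ and $N_0\ge2$ with the following property. Let $m\ge1$, $\Phi\ge2n$ and $N=n^2/(m\Phi)\ge N_0$. Suppose a reservoir scheme of capacity $m$ satisfies*
$$|\mathbb E\hat X_k-X_k|\le \frac{\Phi}{256\,n}N^{1/20}$$
*for every key of every stream in $\mathcal S(n,\Phi)$. Then for some key of some such stream,*
$$\mathbb E(\hat X_k-X_k)^2\ge c\,\frac{\Phi}{m}\ln^2N .$$

Let $V^*(n,m,\Phi)$ be the infimum, over reservoir schemes of capacity $m$ that are unbiased on $\mathcal S(n,\Phi)$, of the largest per-key variance on that set. Taking $s=\Phi/n$ in Theorem 1 gives $\rho=8N$, and hence the following.

**Corollary 3.** *If $\Phi\ge2n$, $N\ge N_0$ and $m\ge64\ln(8N)$, then*
$$c\,\frac{\Phi}{m}\ln^2N\ \le\ V^*(n,m,\Phi)\ \le\ 96\,\frac{\Phi}{m}\ln^2(8N).$$

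### 4.2 Origin of the Two Logarithms

In the hard stream, the queried key arrives in bursts separated by long gaps. Many other keys produce a single burst and never return.

The first logarithm comes from the gap. A scheme cannot tell which bursts will resume, or when. It must divide its slots among logarithmically many waiting times, and we choose a gap that it serves poorly.

The second comes from unbiasedness. A scheme that has seen only the last $2^j$ items of a burst usually cannot tell whether the burst began earlier. It must therefore assign expected weight about $2^j$ to that observation. The resulting constraints concern disjoint rare events for different $j$, so their contributions to the second moment add.

## 5 Algorithm and Implementation

### 5.1 Deferred Update

Step (2) need not visit every key. At admission, a key draws one uniform variable $u$ and receives a **limit** $v_k=x/u$. It is evicted when aging would carry its estimate past this limit. The clock value at which that happens is its priority. We also store the clock value $z_k$ of its last update.

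**Algorithm 1: QCA with deferred update** (applied after the overflow test)

```
procedure update(k)
    if a(k) < τ:  a(k) = min{τ, a(k) + (z − z(k))/w(k)}
    z(k) = z

procedure mainloop(k, x)
    if k is in the table:
        update(k);  remove k from the queue if present
        v(k) = v(k)·(a(k) + x)/a(k)
    else:
        draw u uniformly in (0,1]
        if x/u < s:  return
        insert k with a(k) = w(k) = 0 and v(k) = x/u
        x = max{x, s}
    if a(k) + x < τ:  z = z + γ·x·(a(k) + w(k) + x)
    a(k) += x;  w(k) += x;  z(k) = z
    evict every queued key whose priority is less than z
    if v(k) < τ:  enqueue k with priority z + w(k)·(v(k) − a(k))
```

A query for a table key first calls `update`.

**Theorem 4.** *Algorithm 1 produces the same joint distribution of stored keys and estimates as steps (0)–(2).*

### 5.2 Computational and Storage Costs

We count real arithmetic and dictionary access at unit cost. Each item causes at most one insertion into the queue, and each removal is charged to an insertion. A binary heap therefore gives $O(\log m)$ amortized time per item. Rejection by the admission test and retrieval of an estimate each take $O(1)$ time.

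Working storage is four numbers and a heap position per key. Final storage is one estimate per key. Unlike PBA, QCA admits every miss of size at least $s$ while its table is open, so it may perform many more insertions.

## 6 Comparison with Existing Schemes

Let $n\ge4m$ and $X=\lfloor\min\{\sqrt n,\ n/(4m)\}\rfloor$. Present $X$ unit items of one key, followed by $n-X$ unit items with distinct new keys. This stream lies in $\mathcal S(n,2n)$. Let $p$ be the probability that the first key is retained.

- PBA retains the same keys here as Priority Sampling of the aggregates. The $m$th smallest of $n-X$ uniform variables has mean $m/(n-X+1)$, so $p\le Xm/(n-X+1)$.
- Adaptive Sample and Hold retains a size-proportional sample without replacement [7], so $p\le Xm/(n-m+1)$.
- Unbiased Space Saving ends with every counter at least $\lfloor n/m\rfloor$, so unbiasedness gives $p\le X/\lfloor n/m\rfloor$.

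In each case $p\le4Xm/(3n)\le1/3$. An unbiased estimate that vanishes when the key is absent has variance at least
$$X^2(1/p-1)\ge \frac{Xn}{2m}.$$
For $m\ge\sqrt n$ this is $\Omega((n/m)^2)$. When $m\ge64\ln(8n/m)$, QCA with $s=1$ has variance at most $144(n/m)\ln^2(8n/m)$ throughout $\mathcal S(n,2n)$.

The comparison is asymptotic. We have not optimized the constants, and we make no claim about errors on measured traces.

## 7 Conclusions

In the range of Corollary 3, the best worst-case per-key variance of an unbiased reservoir exceeds the offline benchmark $\Phi/m$ by a factor $\Theta(\log^2N)$. Order sampling with one random variable per admission attains this bound. The upper bound uses a known bound on the stream total and at least logarithmic capacity. The lower bound does not cover hashed sketches, or estimators with more bias than Theorem 2 allows.

## 8 Proofs of the Theorems

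### 8.1 Proof of Theorem 1

Write $\tilde x_t$ and $d_t$ for the values at item $t$, and $z_t$ for the clock after it. For items sent to the spare slot, put $\tilde x_t=d_t=0$. The hypotheses give $\gamma\le1/2$ and $s<\tau\le n$. Every table key satisfies $s\le w_k\le a_k$, and so
$$d_t\le2\tau\tilde x_t. \tag{1}$$

We treat aggregation and aging as separate transitions. In each transition, the changes to distinct keys are independent given the past. Whether an item goes to the spare slot is determined by the past.

**Lemma 5.** *The table closes with probability at most $s\tau/n^2$.*

*Proof.* We first bound the clock. Given the past, $\mathbb E\,e^{\tilde x_t/\tau}\le e^{2x_t/\tau}$. When admission is random, this follows from $e^{s/\tau}-1\le2s/\tau$. Markov's inequality gives
$$\mathbb P\Big[\sum_t\tilde x_t>5n\Big]\le e^{-3n/\tau}=e^{-3m/8}.$$
Outside this event, (1) gives $z_t\le10\gamma\tau n=40L\tau^2$ for all $t$. Since $\rho\ge16$, it follows that
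$$2z_t/s^2\le80L\rho^2\le\rho^4-2. \tag{2}$$

Fix a clock value $\zeta\ge0$. While $z\le\zeta$, define for each table key $y_l=a_lw_l$ and
$$p_l=\min\Big\{1,\ \max\Big\{\frac{a_l}{\tau},\ \frac{y_l}{y_l+\zeta-z}\Big\}\Big\}.$$
Put $p_l=0$ for other keys. Consider item $t$, condition on the past and on $\tilde x_t$, and suppose $z_t\le\zeta$.

For a key $l$ that is aged, the expectation of $p_l$ does not increase. Indeed, if $a_l'<\tau$, survival leaves $y_l+\zeta-z$ unchanged and multiplies $p_l$ by $a_l'/a_l$. If $a_l'=\tau$, the new expectation is $a_l/\tau\le p_l$. A key with $a_l\ge\tau$ keeps $p_l=1$.

For the arriving key $k$, the increase in $p_k$ is at most $\tilde x_t/\tau+\eta_t$, where
$$\eta_t=\frac{d_t}{\max\{d_t,s^2\}+\zeta-z_t}.$$
This is clear if $\tilde x_t=0$ or $a_k+\tilde x_t\ge\tau$. Otherwise $y_k$ becomes $y_k+d_t\ge\max\{d_t,s^2\}$. The denominator $y_k+\zeta-z$ grows by $(1-\gamma)d_t\ge0$, so the second term of the maximum grows by at most $\eta_t$. The first term grows by $\tilde x_t/\tau$.

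By independence of the aging decisions, the conditional expectation of $\prod_l(1+3p_l)$ grows by a factor of at most $(1+3\tilde x_t/\tau)e^{3\eta_t}$. Also $\mathbb E[\tilde x_t\mid\text{past}]\le x_t$. Hence
$$\Psi_t=\prod_l(1+3p_l)\,\exp\Big(-3\sum_{i\le t}\big(x_i/\tau+\eta_i\big)\Big),$$
set to zero once $z_t>\zeta$, is a nonnegative supermartingale with $\Psi_0=1$. By the maximal inequality [20], it reaches a level $\theta$ with probability at most $1/\theta$.

Suppose (2) holds and the table has $m-1$ keys after item $t$. Let $\zeta$ be the least multiple of $s^2/2$ with $\zeta\ge z_t$. By (2), $\zeta$ lies in a fixed set of at most $\rho^4$ values. Every table key has $y_l\ge s^2$, and therefore $p_l\ge2/3$. Since $\max\{d_i,s^2\}\ge s^2/2+\gamma d_i$,
$$\sum_{i\le t}\eta_i\le\frac1\gamma\sum_{i\le t}\frac{z_i-z_{i-1}}{s^2/2+z_t-z_{i-1}}\le\frac1\gamma\ln\Big(1+\frac{2z_t}{s^2}\Big)\le\frac{4L}{\gamma}=\frac m8 .$$
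Moreover $\sum_i x_i/\tau\le m/8$. Thus $\Psi_t\ge3^{m-1}e^{-3m/4}\ge e^{m/3}/3$.

A union bound over $\zeta$ shows that the table closes with probability at most
$$e^{-3m/8}+3\rho^4e^{-m/3}\le4\rho^4e^{-m/3}.$$
Finally, $\rho^5\le e^{5m/64}\le e^{m/12}$ and $m^2e^{-m/4}\le16$. The last expression is therefore at most $64/(\rho m^2)=s\tau/n^2$. ∎

*Unbiasedness and covariance.* Let $X_k^\circ$ be the total size of the items of $k$ that are not sent to the spare slot. Steps (1) and (2) make $a_k-X_k^\circ$ a martingale. For distinct keys these martingales have conditionally independent increments, so they are uncorrelated.

Condition on the whole history of the table. The contribution of the spare slot to $\hat X_k$ then has mean $X_k-X_k^\circ$. Its variance is at most $nX_k$, and is zero if the table never closed. Contributions to distinct keys have nonpositive covariance, because at most one is nonzero. This proves unbiasedness and the covariance claim.

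By Lemma 5, the spare slot adds variance at most $X_ks\tau/n\le s\min\{X_k,\tau\}$. Therefore
$$\operatorname{Var}(\hat X_k)\le V_{\rm adm}+V_{\rm age}+s\min\{X_k,\tau\}, \tag{3}$$
where $V_{\rm adm}$ and $V_{\rm age}$ are the expected sums of the conditional variances of $a_k$ in aggregation and aging, respectively.

*Proof of (i).* Let $\bar a=\min\{a_k,\tau\}$. Aging raises the conditional mean of $\bar a^2$ by exactly the conditional variance of $a_k$. A random admission of size $x<s$ has variance $x(s-x)$, and raises the conditional mean of $\bar a^2$ by $xs$. All other changes are deterministic and do not decrease $\bar a$. So at the end of the stream,
$$V_{\rm adm}+V_{\rm age}\le\mathbb E\,\bar a^2\le\tau\,\mathbb E\,\bar a\le\tau\min\{X_k,\tau\}.$$
Since $\tau+s\le9n/m$, part (i) follows from (3).

*Proof of (ii).* A random admission of size $x$ raises the conditional mean of $\bar a$ by $x$ and has variance at most $sx$. No transition lowers the conditional mean of $\bar a$. Hence
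$$V_{\rm adm}\le s\,\mathbb E\,\bar a\le s\tau. \tag{4}$$

Aging $k$ at item $t$ has conditional variance $a_k(a_k'-a_k)\le\gamma d_t\,a_k/w_k$. To sum these terms, we split $a_k$ among the items of $k$.

For each such item $i$, let $M_i$ equal $x_i$ until the item arrives. It then becomes $\tilde x_i$. At each later aging of $k$, multiply $M_i$ by the factor applied to $a_k$, which is $a_k'/a_k$ or $0$. Then $M_i$ is a nonnegative supermartingale, and $a_k$ is the sum of $M_i$ over the items that have arrived.

Let $W_{i,t}$ be the total size of the items of $k$ in positions $i,\dots,t$. Suppose $i<t$, $k_t\ne k$, $d_t>0$ and $M_i(t-1)>0$. Then the table is open and has held $k$ since item $i$, so $w_k\ge\max\{s,W_{i,t}\}$. If $k$ is aged, then also $W_{i,t}\le a_k<\tau$. Thus
$$V_{\rm age}\le\gamma\sum_{t:\,k_t\ne k}\ \ \sum_{\substack{i<t:\ k_i=k\\ W_{i,t}<\tau}}\frac{\mathbb E[M_i(t-1)\,d_t]}{\max\{s,W_{i,t}\}}. \tag{5}$$

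We bound the numerator in two ways. Fix $t$ and write $l=k_t$. Given the state after item $t-1$, step (1) yields
$$\mathbb E[d_t\mid\text{past}]\le x_t(2a_l+x_t+s),\qquad \mathbb E[d_t\mid\text{past}]\le2\tau x_t\,\mathbf 1\{\text{open},\ a_l+x_t<\tau\}. \tag{6}$$

For $t'\le t-1$, consider
$$\varphi(t')=a_l(t')+X_{l,t-1}-X_{l,t'},$$
$$\psi(t')=\mathbf 1\{\text{open},\ a_l(t')<\tau\}\Big(2-\frac{a_l(t')}{\tau}\Big)e^{X_{l,t'}/(2\tau)}.$$
Both are nonnegative supermartingales, with initial values $X_{l,t-1}$ and $2$. For $\varphi$ this is immediate. For $\psi$, aging preserves the mean of $2-a_l/\tau$, and the indicator can only lower it. An arrival of $l$ with size $x$ either makes $\psi$ zero or changes that mean to
$$2-(a_l+x)/\tau\le(2-a_l/\tau)\,e^{-x/(2\tau)}.$$

Since $l\ne k$, the increments of each process are conditionally independent of those of $M_i$. So $M_i\varphi$ and $M_i\psi$ are supermartingales. The first bound in (6) now gives
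$$\mathbb E[M_i(t-1)d_t]\le x_i\cdot x_t(2X_{l,t-1}+x_t+s). \tag{7}$$
On the event in the second bound, $2-a_l/\tau\ge1+x_t/\tau\ge e^{x_t/(2\tau)}$. Its indicator is therefore at most $\psi(t-1)e^{-X_{l,t}/(2\tau)}$, and
$$\mathbb E[M_i(t-1)d_t]\le x_i\cdot4\tau x_t\,e^{-X_{l,t}/(2\tau)}. \tag{8}$$

Over the items of $l$, the factors multiplying $x_i$ in (7) sum to $X_l^2+sX_l$. Those in (8) sum to at most $4\tau\int_0^\infty e^{-v/(2\tau)}dv=8\tau^2$. Choose the better bound for each $l$. This gives deterministic numbers $\mu_t$, not depending on $i$, with
$$\mathbb E[M_i(t-1)d_t]\le x_i\mu_t,\qquad\sum_{t:\,k_t\ne k}\mu_t\le F^\tau+sn .$$
For each $t$, comparison with an integral gives
$$\sum_{\substack{i<t:\ k_i=k\\ W_{i,t}<\tau}}\frac{x_i}{\max\{s,W_{i,t}\}}\le\int_0^\tau\frac{dv}{\max\{s,v\}}=1+L .$$
So (5) yields $V_{\rm age}\le\gamma(1+L)(F^\tau+sn)$. Together with (3), (4) and $L\ge\ln16$,
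$$\operatorname{Var}(\hat X_k)\le\frac{16sn+32L(1+L)(F^\tau+sn)}{m}\le48L^2\,\frac{F^\tau+sn}{m}.\qquad∎$$

### 8.2 Proof of Theorem 2

The main work is the case $\Phi=2n$.

**Proposition 6.** *Let $\nu=n/m$ exceed a sufficiently large absolute constant, and let $J=\lfloor(\log_2\nu)/10\rfloor$. Suppose a reservoir scheme of capacity $m$ has absolute bias at most $\beta=\nu^{1/20}/64$ on $\mathcal S(n,2n)$. Then its largest per-key mean squared error $V$ on that set is at least $2^{-18}\nu J^2$.*

*Proof.* We may assume $V\le\nu J^2$. Set
$$R=2^J,\qquad T=16R^2,\qquad G=\lfloor n/T\rfloor,\qquad \lambda_j=\Big\lfloor\frac{G}{8J4^j}\Big\rfloor\quad(1\le j\le J).$$
Then $R^{10}\le\nu<(2R)^{10}$, and $\beta\le\sqrt R/32$. For large $\nu$ we have $\lambda_j\ge G/(16J4^j)\ge JT$.

Put $\varepsilon=\max\{2Tm/G,\ m/\lambda_J\}=O(JR^4/\nu)$. Let $Y$ be the estimate for any key with aggregate at most $T$, in any stream of $\mathcal S(n,2n)$. For large $\nu$,
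$$\varepsilon\,\mathbb E|Y|\le\varepsilon\,(T+J\sqrt\nu)=O(J^2/R)\le1/8. \tag{9}$$
The same bound holds when the stream is drawn at random from that set.

**Step 1: the background.** Our streams have $T$ blocks of $G$ items. A **singleton** is a key that occurs once in the stream. For $1\le j\le J$ and $R\le e\le T$, a **$(j,e)$-run** is a key that occurs once in each of the blocks $e-2^j+1,\dots,e$, and nowhere else.

Given counts $D=(D_{j,e})$, form a stream $\sigma(D)$ as follows. Take $D_{j,e}$ runs of each type, and fill every block with singletons. Then order the items in each block uniformly at random, independently across blocks.

Let the $D_{j,e}$ be independent and uniform on $\{\lambda_j+1,\dots,2\lambda_j\}$. The runs occupy at most $\sum_j2^j\cdot2\lambda_j\le G/4$ positions of any block. They contribute at most $T\sum_j4^j\cdot2\lambda_j\le n/4$ to $F_2$.

Every stream used below arises from $\sigma(D)$ by giving new keys to at most one singleton per block. Its second moment is at most $n+n/4+T^2\le2n$, so it belongs to $\mathcal S(n,2n)$.

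**Step 2: a poorly served gap.** Add one $(j,e)$-run to the random counts, giving $\sigma(D+\mathbf 1_{j,e})$. For $0\le g\le T-e$, let $h_j(e,g)$ be the probability that the added run is stored at the end of block $e+g$. This is nonincreasing in $g$. We claim that for every block $t$,
$$\sum_{j=1}^J\ \sum_{e=R}^t\lambda_j\,h_j(e,t-e)\le2m. \tag{10}$$

For a fixed count vector $D'$, let $f_{j,e}(D')$ be the expected number of $(j,e)$-runs stored at the end of block $t$ of $\sigma(D')$. Then $\sum_{j,e}f_{j,e}(D')\le m$. Runs of one type are exchangeable, so
$$h_j(e,t-e)=\mathbb E\,\frac{f_{j,e}(D+\mathbf 1_{j,e})}{D_{j,e}+1}.$$
The laws of $D$ and $D+\mathbf 1_{j,e}$ are at total variation distance $1/\lambda_j$. Therefore
$$\lambda_jh_j(e,t-e)\le\mathbb E f_{j,e}(D)+m/\lambda_j .$$
There are at most $JT$ types, and $\lambda_j\ge JT$. Summing proves (10).

Let $I=\{4R^2+1,\dots,12R^2\}$ and $\Delta_i=2^iR$ for $1\le i\le J$. For $e\in I$, monotonicity gives
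$$\sum_{g=0}^{R^2}h_j(e,g)\ge\sum_{i=1}^J\frac{\Delta_i}{2}\,h_j(e,\Delta_i).$$
Sum (10) over $t$ and average over $i$. Some $\Delta\in\{\Delta_1,\dots,\Delta_J\}$ then satisfies
$$\sum_{j}\sum_{e\in I}\lambda_jh_j(e,\Delta)\le\frac{4mT}{J\Delta}.$$

The set $I$ splits into $2\Delta$ residue classes modulo $2\Delta$, each with $B=T/(4\Delta)$ members. Choose the class $e_1<\dots<e_B$ with the smallest sum, and write $h_{b,j}=h_j(e_b,\Delta)$. Then
$$\sum_{b=1}^B\sum_{j=1}^J\lambda_jh_{b,j}\le\frac{2mT}{J\Delta^2}=\frac{32mB^2}{JT}. \tag{11}$$
These choices depend on the scheme but not on its coins.

**Step 3: the target key.** For $b\le B$, **burst** $b$ consists of blocks $e_b-R+1,\dots,e_b$. Burst $B+1$ is block $T$ alone. For every $b\le B$, burst $b+1$ starts after block $e_b+\Delta$.

In each block of each burst, mark one singleton of $\sigma(D)$, uniformly and independently. Give all marked items one new key $\kappa$. Call the resulting stream $\sigma$, and let $Y$ be the estimate for $\kappa$.

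The **$(b,j)$-segment** consists of the last $2^j$ marked items of burst $b$. Let $A_{b,j}$ be the event that both of the following hold on $\sigma$:

- every marked item up to and including the first item of this segment is a miss;
- the first marked item of burst $b+1$ is a hit.

We will prove
$$\mathbb P[A_{b,j}]\le h_{b,j},\qquad \big|\,\mathbb E[Y\mathbf 1_{A_{b,j}}]-2^j\,\big|\le2\beta+\tfrac14. \tag{12}$$

We use the following **splitting property**. Fix the coins. Cut the items of $\kappa$ into consecutive groups, and give each group except the last its own new key. The original and split streams give identical feedback until the first item of a group arrives while the key of the preceding group is stored. Such an item is a hit in the original stream. If this never happens, the first item of every group is a miss in both streams, and all feedback agrees, including that for the query $\kappa$. This follows by induction over the items, since a key that is absent and does not recur is never stored again.

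Fix $b$ and $j$. Call the marked items before the segment *earlier*, and those after it *later*. Define two more streams, processed with the same coins:

- In $\sigma^1$, the segment and the later items have key $\kappa$. The earlier items are singletons.
- In $\sigma^0$, only the later items have key $\kappa$. The segment has a separate key of its own, and the earlier items are singletons.

Let $Y^1$ and $Y^0$ be the estimates for $\kappa$. Let $H$ be the event that the key of the segment is stored when the first later item arrives. This is the same event for $\sigma^1$ and $\sigma^0$, since their feedback agrees until then.

(a) *The probability bound.* On $A_{b,j}$, the splitting property shows that $\sigma$ and $\sigma^1$ give identical feedback. Hence $A_{b,j}\subseteq H$, and $Y=Y^1$ on $A_{b,j}$.

Through block $e_b+\Delta$, the stream $\sigma^1$ is distributed as $\sigma(D+\mathbf 1_{j,e_b})$, with the segment as the added run. The event $H$ requires that run to be stored at the end of this block. So $\mathbb P[A_{b,j}]\le\mathbb P[H]\le h_{b,j}$.

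(b) *Comparing $\sigma$ with $\sigma^1$.* Let $U$ be the event that, on $\sigma^1$, no earlier item has its key stored at the end of its own block. The splitting property gives $U\cap H\subseteq A_{b,j}$.

Condition on the coins, on the partition of the positions of $\sigma^1$ by key, and on the class of $\kappa$. This determines the whole execution on $\sigma^1$, including $Y^1$. Each earlier mark is still uniform among at least $G/2$ singletons of its block, and at most $m$ of these are stored when the block ends. So $U$ fails with conditional probability at most $2Tm/G\le\varepsilon$. By (a) and (9),
$$\big|\mathbb E[Y\mathbf 1_{A_{b,j}}]-\mathbb E[Y^1\mathbf 1_H]\big|\le\mathbb E\big[|Y^1|\mathbf 1_{U^c}\big]\le\varepsilon\,\mathbb E|Y^1|\le\tfrac18 .$$

(c) *Comparing $\sigma^1$ with $\sigma^0$.* Outside $H$, the splitting property gives $Y^1=Y^0$. Thus
$$\mathbb E[Y^1\mathbf 1_H]=\mathbb E[Y^1-Y^0]+\mathbb E[Y^0\mathbf 1_H].$$
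The two true aggregates differ by $2^j$, so the first term on the right is within $2\beta$ of $2^j$.

For the second term, condition on the coins, on the partition of the positions of $\sigma^0$ by key, and on the class of $\kappa$. This determines $Y^0$ and the keys stored when $\kappa$ first arrives. The segment is uniform among the $D_{j,e_b}+1$ runs of its type, and at most $m$ of them are stored at that moment. So $H$ has conditional probability at most $m/\lambda_j\le\varepsilon$. By (9), $|\mathbb E[Y^0\mathbf 1_H]|\le1/8$.

Together, (a), (b) and (c) prove (12).

**Step 4: adding the contributions.** By definition, $A_{b,j-1}\subseteq A_{b,j}$. For $b<b'$, the events $A_{b,j}$ and $A_{b',j'}$ are disjoint: the first marked item of burst $b+1$ is a hit on the former and a miss on the latter. Hence the events
$$C_{b,j}=A_{b,j}\setminus A_{b,j-1},\qquad 1\le b\le B,\quad J/2<j\le J,$$
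are pairwise disjoint. There are at least $BJ/2$ of them.

For these indices $2^j\ge\sqrt R$. For large $\nu$, (12) therefore gives
$$\mathbb E[Y\mathbf 1_{C_{b,j}}]\ge2^{j-1}-4\beta-\tfrac12\ge2^{j-2},\qquad \mathbb P[C_{b,j}]\le h_{b,j}.$$
In particular $h_{b,j}>0$. Apply the Cauchy–Schwarz inequality on each event, and use $4^j\ge G/(16J\lambda_j)$:
$$\mathbb EY^2\ge\sum_{b}\sum_{j>J/2}\frac{4^{j-2}}{h_{b,j}}\ge\frac{G}{256J}\sum_b\sum_{j>J/2}\frac1{\lambda_jh_{b,j}}.$$
A second application of Cauchy–Schwarz, with (11), yields
$$\mathbb EY^2\ge\frac{G}{256J}\Big(\frac{BJ}{2}\Big)^2\frac{JT}{32mB^2}=\frac{GTJ^2}{2^{15}m}\ge2^{-16}\nu J^2 .$$
The aggregate of $\kappa$ is at most $T$, so $\mathbb EY^2\le2V+2T^2$. Since $T^2=O(\nu^{2/5})$, we conclude that $V\ge2^{-18}\nu J^2$ for large $\nu$. ∎

*Proof of Theorem 2.* Let $q=\lfloor\Phi/(2n)\rfloor\ge\Phi/(4n)$, and put $n'=\lfloor n/q\rfloor$ and $\nu=n'/m$. Since $n/q\ge2mN\ge1$, we have $\nu\ge n/(2qm)\ge N$.

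Repeat each item of a stream in $\mathcal S(n',2n')$ consecutively $q$ times. The result has at most $n$ items and second moment at most $2n'q^2\le\Phi$, so it lies in $\mathcal S(n,\Phi)$.

A reservoir scheme of capacity $m$ can simulate the given scheme on this repeated stream and divide its answers by $q$. The absolute bias of the simulation is at most $N^{1/20}/64\le\nu^{1/20}/64$. By Proposition 6, the given scheme has mean squared error $\Omega(q^2\nu\ln^2\nu)$ for some key of some stream in $\mathcal S(n,\Phi)$. Since $q^2\nu\ge qn/(2m)\ge\Phi/(8m)$ and $\nu\ge N$, the theorem follows. ∎

### 8.3 Proof of Theorem 4

Between arrivals of a stored key $l$, its weight $w_l$ is constant. Its successive aging maps therefore compose to the single map in `update`. We may thus regard every $a_l$ as current.

We maintain the following invariant. Given the history of table contents, estimates and observed weights, the ratios $a_l/v_l$ of the table keys are independent and uniform on $(0,1]$.

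A new key is admitted when $u\le x/s$, which has probability $\min\{1,x/s\}$. Given admission, its ratio $\max\{x,s\}\,u/x$ is uniform. A hit multiplies $a_k$ and $v_k$ by the same factor. Thus step (1) is reproduced and the invariant is preserved.

Now consider an advance of the clock, during which the arriving key is out of the queue. A key with $a_l\ge\tau$ has $v_l\ge\tau$, so it is not queued and is unaffected. Any other key that is aged survives exactly when $a_l'\le v_l$. If $v_l<\tau$, this is the test made by its priority. If $v_l\ge\tau$, the key is not queued and the inequality always holds.

Survival is therefore the event $a_l/v_l\le a_l/a_l'$. These events are independent, with the probabilities required by step (2). Given survival, $a_l'/v_l$ is again uniform, so the invariant continues to hold. ∎
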